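# A short proof of the optimality system for a fractional diffusion equation with state constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fractional diffusion equation; Optimal control; State constraints; Lagrange multiplier

**Abstract.** Mophou and N'Guérékata characterized the solution of a quadratic control problem for the Riemann–Liouville diffusion equation, with convex constraints on the state and the control, by a decoupled optimality system. Their hypothesis is a Slater type condition. We give a short, self-contained proof of both implications of their theorem under the same condition, after correcting a misprint in its statement. The Lagrange multiplier is read off from the point of least norm in one explicit closed convex set.

## 1. Introduction

Throughout, $\Omega\subset\mathbb R^n$ is a bounded open set with $\mathcal C^2$ boundary, $T>0$, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Given $0<\alpha<1$ and $h\in L^2(Q)$, each control $v\in L^2(Q)$ determines a state $y=\mathbb T(v)$ through

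$$
\begin{cases}
D^\alpha_{RL}y-\Delta y=h+v&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
I^{1-\alpha}y(0^+)=0&\text{in }\Omega.
\end{cases}\tag{1}
$$

Equations of this kind describe anomalously slow diffusion [1]. Their $L^2$ theory can be found in Gorenflo et al. [2].

For equations of integer order, Bergounioux [3] and Bergounioux and Tiba [4] obtained multipliers for state constraints by penalization, while Azé and Bolintinéanu [5] used convex duality. In the fractional case, Mophou [6] treated (1) without state constraints. Mophou and N'Guérékata [7] then considered the cost

$$
J(y,v)=\frac12\|y-z_d\|^2_{L^2(Q)}+\frac N2\|v\|^2_{L^2(Q)},\qquad z_d\in L^2(Q),\ N>0,\tag{2}
$$

and the problem

$$
\min\{J(y,v):\ y=\mathbb T(v),\ y\in K,\ v\in\mathcal U_{ad}\},\tag{3}
$$

where $K\subset L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))$ and $\mathcal U_{ad}\subset L^2(Q)$ are nonempty, closed and convex. Their main result [7, Theorem 3.8] assumes a Slater type condition, which is (10) below. It states that an admissible pair is optimal exactly when it satisfies two decoupled variational inequalities with a multiplier in $L^2(Q)$. They solve a family of penalized problems, estimate the states, controls, adjoint states and multipliers, and pass to the limit in each.

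A shorter route is available through general convex analysis. After eliminating the state, one can apply a subdifferential sum rule, as in Attouch and Brezis [8], or an intersection rule for normal cones, as in Mordukhovich and Nam [9, Theorem 3.1]. The work then lies in those theorems, which rest on separation with an interior point condition. Tan [10] avoids separation in Hilbert spaces through a convergence analysis of the augmented Lagrangian method. The elementary finite-dimensional proof of Haeser and Santos [11] also uses a sequence of penalized problems.

Here we prove the theorem of [7] in two moves. A convex combination of two pairs turns the Slater type condition into an inequality between the linearized cost and the residual of (1). This inequality keeps a certain closed convex set away from the origin, and the point $(a,b)$ of least norm in that set yields the multiplier $a/b$. The argument needs no approximate problems, weak compactness, interior points, or Hahn–Banach or Baire theorem. It uses none of the lemmas of [7].

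The ingredients are classical. The link between multipliers and exact penalty inequalities goes back to Gale [12] and Rockafellar [13]; see also Burke [14]. The convex combination is the device behind Robinson's error bound [15], and the nearest point argument is the one commonly used for Farkas' lemma. Our contribution is the direct proof obtained by combining them.

Section 2 contains what is needed about the equation. The theorem is proved in Section 3, and Section 4 adds some remarks, including one on the misprint.

## 2. Preliminaries

All spaces are real. We write $H=L^2(Q)=L^2(0,T;L^2(\Omega))$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $X=L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))$. Time reversal is denoted by $Rf(t)=f(T-t)$.

**Definition 2.1.** For $\beta>0$ and $f\in H$, set

$$
I^\beta f(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}f(s)\,ds.
$$

Let $W$ be the space of $y\in X$ such that $I^{1-\alpha}y$ belongs to $H^1(0,T;L^2(\Omega))$ and vanishes at $t=0$. For $y\in W$, set

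$$
D^\alpha_{RL}y=\partial_tI^{1-\alpha}y,\qquad Ly=D^\alpha_{RL}y-\Delta y.
$$

Thus (1) means that $y\in W$ and $Ly=h+v$.

The operators $I^\beta$ are bounded on $H$ by Young's inequality, and $I^\beta I^\gamma=I^{\beta+\gamma}$. In particular $I^{1-\alpha}$ is injective, because $I^\alpha I^{1-\alpha}=I^1$ is. For $y\in X$ and $g\in H$, the conditions $y\in W$ and $D^\alpha_{RL}y=g$ say that $I^{1-\alpha}y=I^1g=I^{1-\alpha}I^\alpha g$. Hence

$$
y\in W\ \text{ and }\ D^\alpha_{RL}y=g\quad\Longleftrightarrow\quad y=I^\alpha g.\tag{4}
$$

**Lemma 2.2.** *For all $z,q\in W$, we have $\langle Lz,Rq\rangle=\langle z,RLq\rangle$.*

**Proof.** By (4), $z=I^\alpha f$ and $q=I^\alpha g$, where $f=D^\alpha_{RL}z$ and $g=D^\alpha_{RL}q$. By Fubini's theorem, $\langle f,Rq\rangle$ and $\langle z,Rg\rangle$ both equal

$$
\frac1{\Gamma(\alpha)}\iint_{s,t>0,\ s+t<T}(T-s-t)^{\alpha-1}\,(f(s),g(t))_{L^2(\Omega)}\,ds\,dt,
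$$

which converges absolutely by Young's inequality. Green's formula in $\Omega$ gives $\langle\Delta z,Rq\rangle=\langle z,R\Delta q\rangle$. Subtracting proves the lemma. □

The next result is known (compare [2, Theorem 4.3]). In Section 3 it serves only to define the state and the adjoint state. We include a proof, based on the classical positivity of completely monotone kernels [16].

**Theorem 2.3.** *The map $L:W\to H$ is bijective, and $L^{-1}$ is bounded from $H$ to $X$.*

**Proof.** For $g\in L^2(0,T)$ and $\sigma>0$, let $u_\sigma(t)=\int_0^te^{-\sigma(t-s)}g(s)\,ds$. Since $g=u_\sigma'+\sigma u_\sigma$ and $u_\sigma(0)=0$, we have $\int_0^Tgu_\sigma\,dt\ge0$. The identity $\Gamma(1-\alpha)t^{\alpha-1}=\int_0^\infty e^{-\sigma t}\sigma^{-\alpha}d\sigma$ and Fubini's theorem then give

$$
\int_0^Tg\,I^\alpha g\,dt=\frac1{\Gamma(\alpha)\Gamma(1-\alpha)}\int_0^\infty\sigma^{-\alpha}\int_0^Tgu_\sigma\,dt\,d\sigma\ge0.\tag{5}
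$$

Take an orthonormal basis of $L^2(\Omega)$ consisting of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_j>0$. Write $f_j\in L^2(0,T)$ for the coefficients of $f\in H$. By elliptic regularity, $X$ consists of those $y\in H$ for which $\sum_j\lambda_j^2\|y_j\|^2_{L^2(0,T)}$ is finite, and this sum is the square of an equivalent norm.

By (4), solving $Ly=f$ amounts to finding $g\in H$ such that $y=I^\alpha g\in X$ and

$$
g_j+\lambda_jI^\alpha g_j=f_j\qquad\text{for all }j.
$$

By (5) and the Lax–Milgram lemma, each of these equations has exactly one solution in $L^2(0,T)$. Taking squared norms and using (5) again,

$$
\|g_j\|^2_{L^2(0,T)}+\lambda_j^2\|I^\alpha g_j\|^2_{L^2(0,T)}\le\|f_j\|^2_{L^2(0,T)}.
$$

Summing over $j$ gives $g\in H$, $y\in X$ and $\|y\|_X\le C\|f\|$. □

## 3. Optimal control

We have $\mathbb T(v)=L^{-1}(h+v)$. As in [7], let

$$
\mathcal K=K\cap W,\qquad \mathcal A=\{(y,v)\in K\times\mathcal U_{ad}:\ y=\mathbb T(v)\}.
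$$

Fix $(\bar y,\bar v)\in\mathcal A$. Its adjoint state $\bar p$ solves

$$
\begin{cases}
-\mathcal D^\alpha\bar p-\Delta\bar p=\bar y-z_d&\text{in }Q,\\
\bar p=0&\text{on }\Sigma,\\
\bar p(T)=0&\text{in }\Omega,
\end{cases}\tag{6}
$$

where $\mathcal D^\alpha p(t)=\frac1{\Gamma(1-\alpha)}\int_t^T(s-t)^{-\alpha}p'(s)\,ds$. For smooth $p$ with $p(T)=0$, one has $-\mathcal D^\alpha p=RD^\alpha_{RL}Rp$. With $L^2$ data, (6) is accordingly understood by time reversal, as in [7, proof of Proposition 3.7]:

$$
R\bar p\in W,\qquad LR\bar p=R(\bar y-z_d).
$$

Theorem 2.3 provides a unique such $\bar p$, and Lemma 2.2 with $q=R\bar p$ gives

$$
\langle Lz,\bar p\rangle=\langle z,\bar y-z_d\rangle\qquad\forall z\in W.\tag{7}
$$

On the convex set $P=\mathcal K\times\mathcal U_{ad}$, define the residual and the linearized cost of a pair $\xi=(z,\varphi)$ by

$$
e(\xi)=Lz-h-\varphi,\qquad \ell(\xi)=\langle L(z-\bar y),\bar p\rangle+N\langle\bar v,\varphi-\bar v\rangle.\tag{8}
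$$

Both maps are affine and vanish at $\bar\xi=(\bar y,\bar v)$. Moreover $\mathcal A=\{\xi\in P:e(\xi)=0\}$.

**Proposition 3.1.** *The pair $\bar\xi$ solves (3) if and only if $\ell\ge0$ on $\mathcal A$.*

**Proof.** Expanding the squares in (2) and using (7), we find

$$
J(\xi)-J(\bar\xi)=\ell(\xi)+\tfrac12\|z-\bar y\|^2+\tfrac N2\|\varphi-\bar v\|^2.\tag{9}
$$

So the condition is sufficient. Conversely, let $\bar\xi$ be optimal and $\xi\in\mathcal A$. Apply (9) to $\bar\xi+t(\xi-\bar\xi)\in\mathcal A$, divide by $t$ and let $t\downarrow0$. This gives $\ell(\xi)\ge0$. □

The Slater type condition of [7] is the following:

$$
\begin{gathered}
\text{there are }u_0\in\mathcal U_{ad}\text{ and }r,\tau>0\text{ such that, for each }k\in H\text{ with }\|k\|\le1,\\
\text{some }v_k\in\mathcal U_{ad}\text{ satisfies }\ \|v_k-u_0\|\le\tau\ \text{ and }\ y_k:=L^{-1}(h+v_k-rk)\in K.
\end{gathered}\tag{10}
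$$

This is condition (49) of [7], in the form used there to prove Proposition 3.5; see Remark 4.1.

**Proposition 3.2.** *Suppose that (10) holds and that $\ell\ge0$ on $\mathcal A$. Set $M=\|\bar p+N\bar v\|\,(\tau+\|u_0-\bar v\|)+r\|\bar p\|$. Then*

$$
r\,\ell(\xi)+M\|e(\xi)\|\ge0\qquad\forall\xi\in P.\tag{11}
$$

**Proof.** The pairs $\xi_k=(y_k,v_k)$ belong to $P$ and satisfy

$$
e(\xi_k)=-rk,\qquad \ell(\xi_k)=\langle\bar p+N\bar v,v_k-\bar v\rangle-r\langle\bar p,k\rangle\le M.\tag{12}
$$

Given $\xi\in P$, write $e(\xi)=sk$ with $s=\|e(\xi)\|$ and $\|k\|\le1$. The convex combination $(r\xi+s\xi_k)/(r+s)$ has residual zero, so it lies in $\mathcal A$. Therefore $0\le r\ell(\xi)+s\ell(\xi_k)\le r\ell(\xi)+Ms$. □

**Theorem 3.3** (Mophou and N'Guérékata [7, Theorem 3.8]). *Suppose that (10) holds. Let $(\bar y,\bar v)\in\mathcal A$, and let $\bar p$ solve (6). Then $(\bar y,\bar v)$ solves (3) if and only if there is $\bar\rho\in L^2(Q)$ such that*

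$$
\int_Q\big(D^\alpha_{RL}(z-\bar y)-\Delta(z-\bar y)\big)(\bar p+\bar\rho)\,dx\,dt\ge0\qquad\forall z\in\mathcal K,\tag{13}
$$

$$
\int_Q(N\bar v-\bar\rho)(\varphi-\bar v)\,dx\,dt\ge0\qquad\forall\varphi\in\mathcal U_{ad}.\tag{14}
$$

**Proof.** Since $L\bar y=h+\bar v$, the left sides of (13) and (14) add up to $\ell(\xi)+\langle\bar\rho,e(\xi)\rangle$, where $\xi=(z,\varphi)$. The first vanishes for $z=\bar y$ and the second for $\varphi=\bar v$. Hence (13) and (14) together are equivalent to

$$
\ell(\xi)+\langle\bar\rho,e(\xi)\rangle\ge0\qquad\forall\xi\in P.\tag{15}
$$

If (15) holds, then $\ell\ge0$ on $\mathcal A$, and $\bar\xi$ is optimal by Proposition 3.1.

Conversely, let $\bar\xi$ be optimal, so that (11) holds by Propositions 3.1 and 3.2. In the Hilbert space $H\times\mathbb R$, consider

$$
\mathcal C=\overline{\big\{\big(t\,e(\xi),\ 1+t\,\ell(\xi)\big):\ t\ge0,\ \xi\in P\big\}}.
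$$

This set is convex, being the closure of a translate of the cone generated by the convex set $(e,\ell)(P)$. By (11), every $(w,\theta)\in\mathcal C$ satisfies $r\theta+M\|w\|\ge r$, so $\mathcal C$ does not contain the origin.

A nonempty closed convex subset of a Hilbert space has a point $c_0$ of least norm, and $\langle c_0,c\rangle\ge\|c_0\|^2$ for every point $c$ of the set. Let $(a,b)$ be this point for $\mathcal C$. Then

$$
b+t\big(\langle a,e(\xi)\rangle+b\,\ell(\xi)\big)\ \ge\ \|a\|^2+b^2\ >\ 0\qquad\forall t\ge0,\ \forall\xi\in P.\tag{16}
$$

Taking $t=0$ gives $b>0$. Dividing by $bt$ and letting $t\to\infty$ gives (15) with $\bar\rho=a/b$. □

## 4. Concluding remarks

**Remark 4.1 (the misprint).** Condition (49) of [7] is printed with $y_k=\mathbb T(h+v_k-rk)$, which counts $h$ twice. The proof of [7, Proposition 3.5] uses $Ly_k=h+v_k-rk$, as in (10). The two versions agree when $h=0$, but in general the theorem is false with the printed one.

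To see this, let $B$ be the closed unit ball of $H$, let $\|g\|=1$, and take

$$
h=2g,\qquad \mathcal U_{ad}=-g+B,\qquad K=\mathbb T(g+B).
$$

The set $K$ is convex and weakly compact in $X$, hence closed. The printed condition holds with $u_0=v_k=-g$ and $r=\tau=1$. The only admissible pair is $(\mathbb T(0),0)$, which is therefore optimal for every $z_d$. Inequalities (13) and (14) reduce to

$$
\langle g,\bar p+\bar\rho\rangle\ge\|\bar p+\bar\rho\|,\qquad \langle g,\bar\rho\rangle\ge\|\bar\rho\|,
$$

and these force $\bar p\in\mathbb Rg$. This fails for some $z_d$, because $z_d\mapsto\bar p$ is an injective affine map on an infinite-dimensional space.

**Remark 4.2 (size of the multiplier).** Under (10), inserting $\xi_k$ in (15) and using (12) shows that every multiplier satisfies $\|\bar\rho\|\le M/r$.

**Remark 4.3 (closedness of the constraints).** The proof of Theorem 3.3 does not use the closedness of $K$ and $\mathcal U_{ad}$. Closedness has two other consequences.

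First, under (10), problem (3) has exactly one solution. Indeed, the admissible controls form a closed convex set, which is nonempty by the case $k=0$, and $v\mapsto J(\mathbb T(v),v)$ is continuous, coercive and strictly convex.

Second, it suffices to assume (10) for $k$ in a dense subset of the unit ball, which covers the variant mentioned in [7, Section 4]. If $k_j\to k$, a subsequence of the bounded sequence $(v_{k_j})$ converges weakly. Its limit is a valid choice of $v_k$, since $L^{-1}$ is bounded and closed convex sets are weakly closed.
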